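# From Invariant Subspaces to Invariant Functions: Noisy Counterfactual Pairs from Three Environments Make Nonlinear Models Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual matching trains a model to agree on versions of one sample generated in different environments. For linear models, this gives robustness once the pair differences span the spurious subspace. A nonlinear model, however, can match every pair and still use spurious features. We determine how many environments rule this out. For latent additive noise models with arbitrary continuous mechanisms, causal graph, nonlinear mixing and spurious dimension, **three environments suffice** for almost every choice of noise means and scales. Every measurable predictor that matches their pairs ignores all spurious variables. With two environments, no learner can guarantee robustness, even from infinite data. Under local Lipschitz conditions the guarantee is stable: up to an arbitrarily small tail term, test risk exceeds training risk by at most $C\log(1/\sigma)$ times the root matching loss, where $\sigma$ is the pair noise level and $C$ does not depend on the predictor. The proof establishes a structure theorem and a Poincaré inequality for the group generated by the counterfactual maps.

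## 1 Introduction

A predictor that relies on backgrounds or scanner artifacts can fail when they change. One remedy is to collect pairs of inputs that differ only in such features and to require equal predictions on each pair (Heinze-Deml and Meinshausen, 2021; Mahajan et al., 2021).

Bai et al. (2025) model these pairs as counterfactuals, meaning that the *same* exogenous noise is passed through the mechanisms of two environments. Their method, Noisy Counterfactual Matching (NCM), estimates and removes the spurious subspace. They argue that pairs can thereby replace the many environments needed by invariant risk minimization (Rosenfeld et al., 2021). Their risk bounds assume linear mixing and linear predictors, and their evidence for deep networks is experimental.

The nonlinear case has a real obstacle. Suppose the second environment doubles a spurious vector $z\in\mathbb R^s$. The pair differences span $\mathbb R^s$, so a matched linear predictor ignores $z$. Yet the feature $z/\|z\|$ matches every pair. In general, sharing the exogenous noise gives each latent state only finitely many partners, and chains of pairs reach only countably many states. Existing nonlinear analyses typically resample the spurious variables from a density or assume that the pair graph is well connected. This leaves a basic question: **Can noisy counterfactuals from a fixed number of environments force an arbitrary predictor to be robust?**

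We show that they can. Our contributions are:

- **Three environments suffice** in every spurious dimension, with no restriction on the predictor or the mixing (Theorem 1).
- **Noise costs one logarithm.** We prove a test-domain bound that is uniform over all measurable predictors (Theorem 2), and a guarantee for finitely many pairs (Corollary 3).
- **Two environments do not suffice** for any learner (Theorem 4). If additivity of the latent noise is dropped altogether, no finite number is generically enough for matching (Proposition 5).

**Notation:** We write $[s]=\{1,\dots,s\}$ and $z_{<i}=(z_1,\dots,z_{i-1})$. The symbol $|\cdot|$ is the maximum norm, $K_R$ is the cube $\{|u|\le R\}$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. All functions are Borel.

## 2 Problem Setup

### 2.1 Latent Model and Counterfactual Pairs

Let $v$ collect variables that the environment does not affect, let $u\in\mathbb R^s$ be the noise of the spurious variables, and let $y\in[0,1]$ be the label. The law of $(v,u,y)$ is the same in all environments. The *content* $c$ is the function of $v$ that enters the observation. The variable $v$ may include hidden confounders and the label itself.

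**Assumption 1** (Latent Additive Noise). *In environment $e\in\{0,1,2\}$, the spurious variables and the observation are*
$$z_{e,i}=f_{e,i}(v,z_{e,<i})+a_{e,i}u_i+\beta_{e,i}\quad(i\in[s]),\qquad x_e=g(c,z_e)\in\mathbb R^d, \tag{1}$$
*where $a_{e,i}>0$ and each $f_{e,i}(v,\cdot)$ is continuous. Given $v$, the noise $u$ has a density that is bounded away from zero on each cube.*

The *counterfactual pairs* are $(x_e,x_{e'})$, generated from a common $(v,u)$. Mechanisms and graphs may differ between environments, provided they share a causal order. The coordinates of $u$ may be dependent. Descendants of $z$ whose mechanisms never change can be absorbed by adding their noise to $c$, so $s$ counts the intervened variables.

Write $\theta=(a_{e,i},\beta_{e,i})_{e,i}$. "For almost every $\theta$" refers to Lebesgue measure on these $6s$ numbers, with *all other parts of the model fixed arbitrarily*.

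### 2.2 Spurious Shifts

**Definition 1** (Admissible Environment). *An admissible environment is a random vector $z_*\in\mathbb R^s$, defined jointly with $(v,u,y)$, that has a density given $v$. Its observation is $x_*=g(c,z_*)$. The risk of $h:\mathbb R^d\to[0,1]$ in it is $\mathcal R_*(h)=\mathbb E(h(x_*)-y)^2$.*

The labeled training environment and the test environment can be any two admissible environments. They need not follow (1), and they may relate $z$ to $y$ in opposite ways.

If $c$ is a function of $g(c,z)$, for example when $g$ is injective, define $h^*(x)=\mathbb E[y\mid c]$. It has the same risk $\mathcal R^*$ in all environments, and it is Bayes optimal when $z_*$ is independent of $(v,y)$. Hence $h^*$ minimizes the worst-case risk.

## 3 Matching Noisy Pairs with Nonlinear Predictors

A noisy pair is $(x_e,\,x_{e'}+\varepsilon)$. Here $(e,e')$ is uniform over ordered pairs of distinct environments and is independent of $(v,u)$. The learner sees neither $(e,e')$ nor the pair's label. The *matching loss* is
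$$\mathcal L(h)=\mathbb E\big(h(x_e)-h(x_{e'}+\varepsilon)\big)^2 .$$

**Assumption 2** (Pair Noise). *Given $(v,u,e,e')$, the law of $\varepsilon$ is at least $\kappa>0$ times the uniform law on $[-\sigma,\sigma]^d$, where $0<\sigma\le1/2$.*

The noise may be biased and may depend on the sample. Gaussian noise $\mathcal N(0,\sigma^2I)$ qualifies, with $\kappa$ depending only on $d$. So does an arbitrary corruption of size at most $\sigma$, with $\kappa=2^{-d}$, once the learner adds uniform noise on $[-2\sigma,2\sigma]^d$.

Given a class $\mathcal H$ and a tolerance $\hat\tau$, we study the nonlinear counterpart of NCM:
$$\hat h\in\arg\min_{h\in\mathcal H}\ \hat{\mathcal R}_{\rm train}(h)\qquad\text{s.t.}\quad \hat{\mathcal L}(h)\le\hat\tau. \tag{2}$$
The risk and the loss are replaced by averages over $n$ independent labeled samples and $k$ independent noisy pairs.

## 4 Theoretic Guarantees for Nonlinear Models

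We treat exact pairs, then noisy pairs, then finite samples. All proofs are in Appendix A.

**Theorem 1** (Three Environments Suffice). *Under Assumption 1, the following hold for almost every $\theta$.*

a) *Suppose $\Phi:\mathbb R^d\to\mathbb R^r$ satisfies $\Phi(x_0)=\Phi(x_1)=\Phi(x_2)$ almost surely. Then there is a function $\Phi^\circ$ such that $\Phi(x_*)=\Phi^\circ(c)$ almost surely in every admissible environment.*

b) *Suppose $c$ is a function of the observation. Then every minimizer of $\mathcal R_{\rm train}$ among exactly matched predictors equals $h^*$ almost surely in every admissible environment.*

For a predictor $h$, put $h^\circ(c)=\int_{[0,1]^s}h(g(c,z))\,dz$.

**Theorem 2** (Test-Domain Bound for Arbitrary Predictors). *Under Assumption 1, suppose that $f_{e,i}(v,\cdot)$ and $g(c,\cdot)$ are locally Lipschitz. For almost every $\theta$, every admissible environment and every $\eta>0$, there is $C<\infty$ such that*
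$$\|h(x_*)-h^\circ(c)\|_2\le C\log(1/\sigma)\sqrt{\mathcal L(h)/\kappa}+\eta \tag{3}$$
*for all $h:\mathbb R^d\to[0,1]$, all $\sigma,\kappa$, and all noise satisfying Assumption 2. Consequently, for any admissible training and test environments and any $\eta>0$, there is such a $C$ with*
$$\mathcal R_{\rm test}(h)\le\underbrace{\mathcal R_{\rm train}(h)}_{\text{in-domain error}}+\underbrace{C\log(1/\sigma)\sqrt{\mathcal L(h)/\kappa}}_{\text{pair mismatch}}+\eta . \tag{4}$$

*One can take $\eta=0$ if, in addition:*

- *the mechanisms depend on $v$ only through a finite-valued variable, such as a class label;*
- *on each cube, the density lower bound and the Lipschitz constants are uniform in $v$;*
- *each environment in the bound has bounded $z_*$ and bounded conditional density.*

**Corollary 3** (Finitely Many Noisy Pairs). *In the setting of (4), let $\mathcal H$ be finite and let $\tau\ge0$. Put $\iota=\log(4|\mathcal H|/\delta)$ and $\hat\tau=2\tau+\iota/k$. With probability at least $1-\delta$, every $h\in\mathcal H$ with $\mathcal L(h)\le\tau$ is feasible in (2) and satisfies*
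$$\mathcal R_{\rm test}(\hat h)\le\mathcal R_{\rm train}(h)+\sqrt{2\iota/n}+2C\log(1/\sigma)\sqrt{(\tau+\iota/k)/\kappa}+\eta .$$

We draw three conclusions from these results.

**(i) Noise and number of pairs.** Suppose $h^*\in\mathcal H$ is Lipschitz, $\kappa$ is fixed, and $\mathbb E|\varepsilon|^2=O(\sigma^2)$. Then $\tau=O(\sigma^2)$ is allowed, and
$$\mathcal R_{\rm test}(\hat h)-\mathcal R^*\le \sqrt{2\iota/n}+O\Big(\log(1/\sigma)\big(\sigma+\sqrt{\iota/k}\big)\Big)+\eta .$$
For networks stored in fixed precision, $\log|\mathcal H|$ is proportional to the number of parameters.

**(ii) Comparison with the linear bound.** Inequality (4) has the form of the bound of Bai et al. (2025), with subspace misalignment replaced by an observable loss. Neither the number of environments nor any exponent depends on $s$. The constant $C$ depends on the model, the environments and $\eta$, and it may be very large in high dimension.

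**(iii) Some growth as $\sigma\to0$ is necessary.** Take trivial $v$ and $x=z$. The counterfactual maps generate a solvable group. Off a null set, its orbit relation is therefore an increasing union of relations with finite classes (Connes et al., 1981). Unions of such classes give sets of probability $1/2$ whose indicators have arbitrarily small noiseless matching loss. Approximating these indicators by continuous functions and letting $\sigma\to0$ shows that $\log(1/\sigma)$ in (3) cannot be replaced by a constant.

**Why a third environment helps.** Three environments give two counterfactual maps, and hence commutators. We show that suitable iterated commutators translate a block of spurious coordinates and leave all others fixed. A change of noise scale contracts displacements within that block, either forward or backward in time, while the translations keep the points well distributed. Two points that differ only in the block can thus be joined by $O(\log(1/\sigma))$ counterfactual steps and two jumps small enough for the pair noise to bridge. We then remove the block and repeat.

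## 5 Limits of Counterfactual Matching

With two environments, the data themselves are insufficient, whatever the algorithm.

**Theorem 4** (Two Environments Do Not Suffice). *Fix any $s\ge1$, any $\theta$, and any continuous mechanisms that do not depend on $v$. There are two models satisfying Assumption 1, with these mechanisms and bijective mixing, such that:*

a) *the law of $(x_0,x_1,y)$ is the same in both;*

b) *any learner given this law has $\mathbb E\,\mathcal R_{\rm test}(\hat h)\ge\mathcal R^*+1/17$ in one of them, where $z_{\rm test}$ is an independent copy of $z_0$.*

*If the first two spurious variables have no parents, $a_{1,1}<a_{0,1}$ and $a_{1,2}>a_{0,2}$, then both mixing functions can be $C^\infty$ diffeomorphisms.*

Some restriction on the latent mechanisms is also needed.

**Proposition 5** (Additivity Cannot Simply Be Dropped). *Let $s=1$, $u\sim\mathcal N(0,1)$ and $J\ge1$. There are increasing diffeomorphisms $F_0,\dots,F_J$ of $\mathbb R$ with the following property. Whenever all $(a_e,\beta_e)$ are close enough to $(1,0)$, some function that is not almost everywhere constant takes equal values at all the points $z_e=F_e(a_eu+\beta_e)$.*

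## 6 Related Works

*Invariant pairs:* The closest work is Bai et al. (2025), whose definition of pairs we adopt. Its revised version, GRIT, gives finite-pair rates for linear probes under a stable-subspace assumption. The nonlinear guarantee of Mahajan et al. (2021) assumes that the object and the domain do not determine the spurious features. Counterfactuals that share all exogenous noise lack this extra randomness.

*Identifiability from pairs:* Von Kügelgen et al. (2021) identify content when style is redrawn from a conditional density. Brehmer et al. (2022) resample the intervened variable, and Koyama et al. (2022) assume a transitivity property of the augmentations. Ahuja et al. (2022) allow deterministic shifts and recover all latents, which is a stronger target than ours, but their shifts must span the latent space. Wei et al. (2021) and HaoChen et al. (2021) obtain nonlinear guarantees from expansion or spectral conditions on an augmentation graph. Theorem 2 derives a property of this kind from the causal model.

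*Few environments:* Under linear mixing, second moments reduce the number of environments to logarithmic (Chen et al., 2022) or constant (Wang et al., 2022). Montagna and Locatello (2026) identify a nonlinear causal graph from three environments when the causal variables are observed.

*Techniques:* Our bookkeeping of words by lattice paths is a form of the free differential calculus of Fox (1953). The contraction step follows the idea of Hopf (1939), combined with the path method of Diaconis and Stroock (1991). Boutonnet et al. (2017) prove local spectral gaps for certain dense subgroups of simple Lie groups; comment (iii) shows that no such gap exists here. Theorem 4 uses measure-preserving rotations in the style of Hyvärinen and Pajunen (1999), and Proposition 5 is a classical ping-pong construction.

## 7 Conclusion and Discussion

For latent additive noise models, counterfactual matching needs exactly three environments to guarantee robustness of arbitrary predictors, and it tolerates noise at a logarithmic cost. The result requires noise of full support and a generic change of mean and scale at every intervened variable. Our constants are not explicit, and we do not address how to solve (2) efficiently. We also leave open the optimal power of the logarithm and the case where noise scales depend on the parents.

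# Appendix

## A Proofs

### A.1 Reduction to Two Triangular Maps

A *system* is a pair of maps of $\mathbb R^s$ of the form
$$T_e(u)_i=\alpha_{ei}u_i+b_{ei}(u_{<i}),\qquad e=1,2,$$
with $\alpha_{ei}>0$ and $b_{ei}$ continuous. A *word* is an element of the free group on $T_1,T_2$. Each word acts as a homeomorphism that multiplies Lebesgue measure by a constant. It also acts on the first $i$ coordinates alone, for each $i$.

Let $O_i\subset\mathbb R^{i-1}$ be the orbit of $\mathbb Q^{i-1}$ under all words. Let $\mathbb F_i$ be the countable field generated by the coordinates of the points $\xi\in O_i$ and the values $b_{1i}(\xi),b_{2i}(\xi)$. We call the system **generic** if, for each $i$,

- $b_{1i}(0)\ne0$, and
- $\alpha_{1i},\alpha_{2i}$ are algebraically independent over $\mathbb F_i$.

For fixed $v$, let $F_e:u\mapsto z_e$ solve (1), and put $T_e=F_0^{-1}\circ F_e$. This is a system, with
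$$\alpha_{ei}=\frac{a_{e,i}}{a_{0,i}},\qquad b_{ei}(u_{<i})=\frac{(f_{e,i}-f_{0,i})(v,F_e(u)_{<i})+\beta_{e,i}-\beta_{0,i}}{a_{0,i}} .$$

**Lemma 1.** *For almost every $\theta$, this system is generic for almost every $v$.*

*Proof.* Fix $v$ and $i$. The field $\mathbb F_i$ does not depend on $(a_{1,i},a_{2,i})$. With the other parameters fixed, algebraic dependence therefore confines this pair to countably many algebraic curves. Likewise, $b_{1i}(0)=0$ for only one value of $\beta_{1,i}$.

Non-genericity is a countable union of conditions, each consisting of polynomial equations and inequations in Borel functions of $(v,\theta)$. It is thus a Borel condition, and Fubini's theorem finishes the proof. ∎

### A.2 The Structure of Generic Systems

View a word as a path in $\mathbb Z^2$ starting at the origin, where applying $T_e^{\pm1}$ is a step $\pm1$ in direction $e$. The product $\gamma'\gamma$ means $\gamma$ followed by $\gamma'$. Call a word *confined* if its path stays in $\mathbb Z_{\ge0}^2$. Let $H$ be the group of closed confined words, and let $H=H^{(0)}\supset H^{(1)}\supset\cdots$ be its derived series.

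For confined $\gamma$, the map $w\mapsto w^\gamma:=\gamma^{-1}w\gamma$ is a homomorphism of $H$ into itself. It therefore maps each $H^{(j)}$ into itself.

**A coordinate formula.** Fix $i$, write $\xi=u_{<i}$, and put $\alpha^m=\alpha_{1i}^{m_1}\alpha_{2i}^{m_2}$ for $m\in\mathbb Z^2$. Orient all lattice edges in the positive direction, and track the quantity $\alpha^{-m}u_i$ when the path is at vertex $m$. Crossing an edge of direction $e$ with head $m$ changes this quantity by $\pm\alpha^{-m}b_{ei}(\xi')$. Here $\xi'$ is the state of the first $i-1$ coordinates at the tail, and the sign is that of the step. Thus a closed word $w$ adds
$$P_w(\xi)=\sum_m\alpha^{-m}S_m(w,\xi) \tag{5}$$
to $u_i$, where $S_m(w,\xi)$ sums the terms $\pm b_{ei}(\xi')$ over crossings of the two edges with head $m$. The function $S_m(w,\cdot)$ is continuous and maps $O_i$ into $\mathbb F_i$.

We say that a path *misses* $m$ if it crosses neither of these two edges. We will use the following fact.

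> **(M)** For each $m$ there is a confined word $\zeta$ such that $w^\zeta$ misses $m$ for all $w\in H$.

If $m=0$ or $m\notin\mathbb Z^2_{\ge0}$, every confined path misses $m$. Otherwise take $\zeta=T_1^{m_1+1}$ when $m_2>0$, and $\zeta=T_2$ when $m_2=0$. In both cases $w^\zeta$ never visits $m$.

**Lemma 2** (Translation Block). *For a generic system with $s\ge1$, there are a nonempty set $B\subset[s]$ and a subgroup $N\subset H$ with the following properties. Write $u=(p,q)$, where $q=u_B$.*

a) *Each word acts as $\gamma(p,q)=(\gamma p,\,A_\gamma(p)q+r_\gamma(p))$, with $A_\gamma$ and $r_\gamma$ continuous. The action on $p$ is a generic system, called the quotient. If $\gamma$ ends at $m$, then $A_\gamma(p)$ is lower triangular with diagonal $(\alpha_{1i}^{m_1}\alpha_{2i}^{m_2})_{i\in B}$.*

b) *Each $w\in N$ acts as $(p,q)\mapsto(p,q+\tau_w(p))$. For every $p$, the vectors $\tau_w(p)$ span $\mathbb R^B$.*

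c) *Every $H$-orbit is dense in $\mathbb R^s$.*

*Proof.* We use induction on $s$; part (c) is trivial in dimension zero. Truncations of a generic system are generic, so all $H$-orbits are dense in $\mathbb R^{i-1}$ for each $i\le s$.

By (5), two closed words that fix the first $j$ coordinates commute on the first $j+1$. Hence $H^{(s)}$ acts trivially. The group $H$ itself does not: for $i=1$, the loop around the unit square has $S_{(1,0)}=\pm b_{11}(0)\ne0$, so (5) is nonzero by algebraic independence. Let $N$ be the last term of the derived series that acts nontrivially. Its elements commute as maps.

**Claim.** For each $i=0,\dots,s$ there is a coordinate subspace $V\subset\mathbb R^i$ such that:

1. Each $w\in N$ acts on $\mathbb R^i$ as $\xi\mapsto\xi+\tau_w(\xi)$, where $\tau_w$ takes values in $V$ and is constant on cosets of $V$.
2. For rational $\xi$, the group $\{\tau_w(\xi):w\in N\}$ is dense in $V$.

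These two properties have the following consequences.

3. *Every word permutes the cosets of $V$.* Indeed, $T_e^{-1}w\xi=w^{T_e}T_e^{-1}\xi\in T_e^{-1}\xi+V$ for $w\in N$. By property 2 and continuity, $T_e^{-1}$ maps each coset into a coset. It maps onto that coset because it is triangular with nonzero diagonal coefficients.
4. *For confined $\zeta$, a continuous $N^\zeta$-invariant function is constant on cosets of $V$.* Indeed, if $\zeta\xi$ is rational, then $N^\zeta\xi=\zeta^{-1}N\zeta\xi$ is dense in $\xi+V$. Such points $\xi$ are dense.

The Claim is trivial for $i=0$. Assume it for $i-1$, with subspace $V$. For $w,w'\in N$, commutation gives
$$P_w(w'\xi)+P_{w'}(\xi)=P_{w'}(w\xi)+P_w(\xi).$$
For rational $\xi$, algebraic independence allows us to compare coefficients in (5). By continuity, for all $\xi$ and $m$,
$$S_m(w,w'\xi)+S_m(w',\xi)=S_m(w',w\xi)+S_m(w,\xi).$$
Choose $\zeta$ by (M) and let $w'$ range over $N^\zeta\subset N$. Then $S_m(w',\cdot)=0$, so $S_m(w,\cdot)$ is $N^\zeta$-invariant. By property 4, each $S_m(w,\cdot)$ is constant on cosets of $V$, and hence so is $P_w$.

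If $S_m(w,\cdot)\equiv0$ for all $m$ and all $w\in N$, the Claim holds with $V\times\{0\}$.

Otherwise there are $w_0\in N$ and $m_0\in\mathbb Z_{\ge0}^2\setminus\{0\}$ such that $S_{m_0}(w_0,\cdot)$ is nonzero on a nonempty open set $U$. We take $V\times\mathbb R$, for which property 1 has just been proved.

To prove property 2, fix a rational $\xi$ and an integer $n\ge1$, and choose $\zeta$ by (M) for $m_0$. The group $H^\zeta$ has dense orbits in $\mathbb R^{i-1}$, since it is conjugate to $H$. So there is $\gamma_1\in H^\zeta$ such that $\gamma=\gamma_1T_1^n$ sends $\xi$ into $U$. The word $\gamma$ is confined, ends at $(n,0)$, and misses $m_0+(n,0)$. Therefore $w_0^\gamma\in N$ and
$$S_{m_0+(n,0)}(w_0^\gamma,\xi)=S_{m_0}(w_0,\gamma\xi)\ne0 .$$
Since $n$ is arbitrary, infinitely many monomials occur in (5) as $w$ ranges over $N$. By algebraic independence, the numbers $P_w(\xi)$ span an infinite-dimensional vector space over $\mathbb F_i$.

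Suppose that the group $\{(\tau_w(\xi),P_w(\xi)):w\in N\}$ is not dense in $V\times\mathbb R$. Then some nonzero linear functional $(\chi,\chi_0)$ is integer-valued on it. Property 2 in dimension $i-1$ forces $\chi_0\neq0$. The coordinates of $\tau_w(\xi)=w\xi-\xi$ lie in $\mathbb F_i$. Hence every $P_w(\xi)$ lies in the $\mathbb F_i$-span of the finitely many numbers $1/\chi_0$ and $\chi_j/\chi_0$. This contradiction proves the Claim.

**Part (a).** For $i=s$, write $V=\mathbb R^B$. The set $B$ is nonempty because $N$ acts nontrivially. By property 3, the functions $b_{ei}$ with $i\notin B$ do not depend on $q$, so the action on $p$ is a system. Its fields are contained in the corresponding $\mathbb F_i$, and its values $b_{1i}(0)$ are unchanged. It is therefore generic.

Let $\psi(p,q)$ be the $B$-part of $T_e^{-1}(p,q)$. The identity $T_e^{-1}w=w^{T_e}T_e^{-1}$ shows that $\psi(p,q+t)-\psi(p,q)$ does not depend on $q$ when $t=\tau_w(p)$. By property 2 and continuity, this holds for all $p$ and $t$. So $\psi(p,\cdot)$ is affine, and the same follows for every word. The form of $A_\gamma$ comes from that of $T_e$.

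**Part (b).** The set of $p$ at which the vectors $\tau_w(p)$ span is open and contains $0$. It is $H$-invariant, because $N$ is normal in $H$ and $\tau_{\gamma w\gamma^{-1}}(\gamma p)=A_\gamma(p)\tau_w(p)$. By (c) for the quotient, it contains every $p$.

**Part (c).** Let $Y$ be the closure of an $H$-orbit. By (c) for the quotient, $Y$ contains points $(p_n,q_n)$ with $p_n\to0$. Choose words of $N$ whose translations at $p=0$ form a basis. For large $n$, their translations at $p_n$ form a bounded basis, so we can use them to make $q_n$ bounded. Passing to a limit, $Y$ meets $\{0\}\times\mathbb R^B$. By property 2, $Y$ contains this whole fiber. It then contains the fibers over the dense orbit $H0$, so $Y=\mathbb R^s$. ∎

### A.3 Moving Points without Concentrating Them

Keep the notation of Lemma 2. By part (b) and a locally finite covering, we can choose words $w_1(p),\dots,w_{|B|}(p)\in N$, measurably in $p$, whose translations at $p$ form a basis. We can do so in such a way that, on bounded sets of $p$, finitely many words occur and the determinant is bounded away from zero.

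Let $\Gamma_p$ be the lattice with this basis, and let $\lambda_p$ be the uniform law on its fundamental parallelepiped. For $M\ge1$ put
$$\mu_p=\lambda_p*\mathrm{Unif}[-M,M]^B .$$
The law $\mu_p$ is uniform modulo $\Gamma_p$, and its density is at most $(2M)^{-|B|}$. On a bounded set of $p$, its support is uniformly bounded, and its density equals $(2M)^{-|B|}$ on any prescribed cube once $M$ is large.

**Lemma 3** (Transport). *Fix $M$, a word $\gamma$, and a bounded set of points $p$. There is a finite set $\mathcal W\subset N\gamma N$ with the following property. Measurably in $p$, one can couple $q\sim\mu_p$ with a random word $\gamma'\in\mathcal W$ so that $\gamma'(p,q)=(\gamma p,q')$ with $q'\sim\mu_{\gamma p}$.*

Every word in $N\gamma N$ has the same endpoint, the same action on $p$, and the same matrix $A_\gamma(p)$ as $\gamma$.

*Proof.* Take independent $X\sim\lambda_p$ and $X'\sim\lambda_{\gamma p}$. Put $q_1=X+A_\gamma(p)^{-1}X'$, and define $q_2$ by $\gamma(p,q_1)=(\gamma p,q_2)$. The summand $X$ makes $q_1$ uniform modulo $\Gamma_p$. Since $q_2=X'+A_\gamma(p)X+r_\gamma(p)$, the point $q_2$ is uniform modulo $\Gamma_{\gamma p}$.

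Draw $q$ from $\mu_p$ conditioned on the residue class of $q_1$. Draw $q'$ from $\mu_{\gamma p}$ conditioned on the residue class of $q_2$. Then $q\sim\mu_p$ and $q'\sim\mu_{\gamma p}$.

The differences $q_1-q$ and $q'-q_2$ are bounded lattice vectors, so their integer coordinates are bounded. They thus equal $\tau_w(p)$ and $\tau_{w'}(\gamma p)$ for words $w,w'$ in a fixed finite subset of $N$. Take $\gamma'=w'\gamma w$. ∎

**Lemma 4** (Stationary Motion). *For each generic system and each $R$, there are a random point $U$ and a random word $\gamma$ such that:*

- *$\gamma$ takes finitely many values, all ending at $(1,0)$;*
- *$\gamma U$ has the same law as $U$;*
- *this law has a bounded, compactly supported density that is bounded away from zero on $K_R$.*

*Proof.* In dimension zero take $\gamma=T_1$. Otherwise, induction gives such a pair $(p,\gamma)$ for the quotient; let $\nu$ be the law of $p$. Given $(p,\gamma)$, draw $(q,\gamma')$ by Lemma 3. Both $(p,q)$ and $\gamma'(p,q)$ have law $\nu(dp)\mu_p(dq)$. For large $M$, this law has the required density. ∎

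### A.4 A Poincaré Inequality with Logarithmic Loss

For bounded $\varphi:\mathbb R^s\to\mathbb R$, define
$$D_R(\varphi)=\sum_{e=1}^2\|\varphi\circ T_e-\varphi\|_{L^2(K_R)},\qquad \Omega_\delta\varphi(u)=\Big(\operatorname*{avg}_{|t|\le\delta}|\varphi(u+t)-\varphi(u)|^2\Big)^{1/2},$$
and put $W_{R,\delta}(\varphi)=\|\Omega_\delta\varphi\|_{L^2(K_R)}$.

**Proposition 6.** *For each generic system and each $R$, there are $R'$ and $C$ such that, for all bounded $\varphi$ and all $0<\delta\le1/2$,*
$$\inf_{a\in\mathbb R}\|\varphi-a\|_{L^2(K_R)}\le C\big(\log(1/\delta)\,D_{R'}(\varphi)+W_{R',\delta}(\varphi)\big).$$

*Proof.* Let $E$ denote the expression in parentheses. The constants $C$ and $R'$ may increase finitely many times, but they never depend on $\varphi$ or $\delta$.

We use two elementary facts. First, for a fixed word $\gamma$ and cube $K$, telescoping and changing variables give
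$$\|\varphi\circ\gamma-\varphi\|_{L^2(K)}\le CD_{R'}(\varphi). \tag{6}$$
Second, if $|u-u'|\le\delta$, the cubes of radius $\delta$ around $u$ and $u'$ share at least a fraction $2^{-s}$ of their volume. Averaging over the intersection gives
$$|\varphi(u)-\varphi(u')|\le2^{s/2}\big(\Omega_\delta\varphi(u)+\Omega_\delta\varphi(u')\big). \tag{7}$$

We argue by induction on $s$, the case $s=0$ being trivial. Split $u=(p,q)$ by Lemma 2.

**Step 1: shifts within the block.** We show that for each $R_0$, uniformly over $t\in\mathbb R^B$ with $|t|\le2R_0$,
$$\|\varphi(p,q+t)-\varphi(p,q)\|_{L^2(K_{R_0})}\le CE. \tag{8}$$

Apply Lemma 4 to the quotient with radius $R_0$. Extend the resulting pair to a stationary Markov chain $(p_j,\gamma_j)_{j\in\mathbb Z}$ with $p_{j+1}=\gamma_jp_j$. We call it the base chain. The matrices $A_j=A_{\gamma_j}(p_j)$ are uniformly bounded and lower triangular. Their diagonal entries $\alpha_{1i}$ differ from $1$ by genericity. Fix $\rho<1$ with $\rho>\max_i\min(\alpha_{1i},1/\alpha_{1i})$.

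There are vectors $t_j\in\mathbb R^B$, determined by $t$ and the base chain, such that
$$t_{j+1}=A_jt_j+t\,\mathbf 1\{j=-1\},\qquad |t_j|\le C\rho^{|j|}. \tag{9}$$
To see this, solve one coordinate at a time. Coordinate $i$ satisfies $t_{j+1,i}=\alpha t_{j,i}+r_j$, where $\alpha=\alpha_{1i}$ and $|r_j|\le C\rho^{|j|}$ by the bound on earlier coordinates. Take
$$t_{j,i}=\sum_{l\ge0}\alpha^lr_{j-1-l}\quad\text{if }\alpha<1,\qquad t_{j,i}=-\sum_{l\ge0}\alpha^{-l-1}r_{j+l}\quad\text{if }\alpha>1.$$
Both sums are $O(\rho^{|j|})$, because $\rho^{|j\pm l|}\le\rho^{|j|-l}$.

Put $t^-=A_{-1}t_{-1}$, so that $t_0=t^-+t$. Choose $n=O(\log(1/\delta))$ such that (9) gives $|t_{\pm n}|\le\delta$. Choose $M$ so large that $\mu_{p_0}$ always has density $(2M)^{-|B|}$ on the cube of radius $R_0+\sup|t^-|$. This $M$ can be chosen independently of $t$ and $\delta$.

Given the base chain, draw $q_{-n}\sim\mu_{p_{-n}}$ and apply Lemma 3 repeatedly. This produces points $u_j=(p_j,q_j)$ for $|j|\le n$, with $u_{j+1}=\gamma_j'u_j$ and each $\gamma'_j$ in a fixed finite set. Given the entire base chain, $q_j\sim\mu_{p_j}$ and $t_j$ is fixed. Hence:

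- all the points $u_j$ and $u_j+t_j$ have densities at most $C$, supported in one fixed cube;
- the point $u_0+t^-$ has density at least $1/C$ on $K_{R_0}$.

Since $\gamma_j'(u_j+t_j)=u_{j+1}+A_jt_j$, we have the path
$$u_0+t^-\ \leftarrow\cdots\leftarrow\ u_{-n}+t_{-n}\ \approx\ u_{-n}\ \to\cdots\to\ u_n\ \approx\ u_n+t_n\ \leftarrow\cdots\leftarrow\ u_0+t_0 .$$
Each of its $4n$ arrows applies some $\gamma'_j$ to a point with bounded density. By (6), summed over the finite set of words, each arrow changes $\varphi$ by at most $CD_{R'}(\varphi)$ in $L^2$. Each $\approx$ joins points at distance at most $\delta$, so by (7) it changes $\varphi$ by at most $CW_{R',\delta}(\varphi)$ in $L^2$. Therefore
$$\|\varphi(u_0+t^-+t)-\varphi(u_0+t^-)\|_2\le CE.$$
The lower bound on the density of $u_0+t^-$ now gives (8).

**Step 2: averaging over the block.** Now take $M=1$ and put $\bar\varphi(p)=\int\varphi(p,q)\,\mu_p(dq)$. Integrate the square of (8) over $t$, with $R_0$ large, and apply Jensen's inequality. For any fixed cube $K$, this gives
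$$\|\varphi-\bar\varphi\|_{L^2(K)}\le CE. \tag{10}$$

Let $R_1$ be the radius that the induction hypothesis supplies for the quotient and $R$. Lemma 3 with $\gamma=T_e$ gives
$$\bar\varphi(T_ep)-\bar\varphi(p)=\mathbb E\big[\varphi(\gamma'(p,q))-\varphi(p,q)\big].$$
Squaring, integrating over $p$ and using (6), we obtain
$$D_{R_1}(\bar\varphi)\le CD_{R'}(\varphi).$$
No logarithm is lost in this estimate.

The map $\varphi\mapsto\Omega_\delta\varphi(u)$ is a seminorm, and $W_{R_1,\delta}(\psi)\le2\|\psi\|_{L^2(K_{R_1+1})}$ for every $\psi$. Also, $\Omega_\delta\bar\varphi$ is the same whether $\bar\varphi$ is viewed on $\mathbb R^s$ or on the quotient. Thus (10) gives $W_{R_1,\delta}(\bar\varphi)\le CE$.

The induction hypothesis now yields $\inf_a\|\bar\varphi-a\|_{L^2(K_R)}\le CE$. Adding (10) completes the proof. ∎

### A.5 Proofs of Theorems 1 and 2

Fix $\theta$ as in Lemma 1. For fixed $v$, put $\varphi(u)=h(g(c,F_0u))$. Then $h(x_0)=\varphi(u)$ and $h(x_e)=\varphi(T_eu)$ for $e=1,2$.

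*Proof of Theorem 1.* For (a), compose each coordinate of $\Phi$ with an increasing bijection onto $(0,1)$. It then suffices to treat a matched function $h$ with values in $[0,1]$.

For almost every $v$, the density of $u$ is positive, so $D_{R'}(\varphi)=0$ for all $R'$. Translation is continuous in $L^2$, so $W_{R',\delta}(\varphi)\to0$ as $\delta\to0$. By Proposition 6, $\varphi$ is almost everywhere constant. Thus $h(g(c,z))=h^\circ(c)$ for almost every $z$. Since $z_*$ has a density given $v$, part (a) follows.

For (b), the predictor $h^*$ is matched. By (a), every matched $h$ has training risk $\mathcal R^*+\|h^\circ(c)-\mathbb E[y\mid c]\|_2^2$. A minimizer must make the second term zero. ∎

*Proof of Theorem 2.* Define
$$\ell(v,u)^2=\sum_{e\ne e'}\operatorname*{avg}_{|t|\le\sigma}\big(h(x_e)-h(x_{e'}+t)\big)^2 .$$
Assumption 2 gives $\mathbb E\ell^2\le6\mathcal L(h)/\kappa$.

Fix a $v$ for which the system is generic, and fix a radius $R'$. Comparing both $h(x_0)$ and $h(x_e)$ with noisy points from the remaining environment gives
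$$|\varphi(T_eu)-\varphi(u)|\le2\ell(v,u).$$

Let $\Lambda\ge1$ be a Lipschitz constant of $u\mapsto x_1$ on $K_{R'+1}$, and put $\delta=\sigma/\Lambda$. Suppose $u,u'\in K_{R'+1}$ and $|u-u'|\le\delta$. Then the cubes of radius $\sigma$ around $x_1(u)$ and $x_1(u')$ share at least a fraction $2^{-d}$ of their volume. As in (7),
$$|\varphi(u)-\varphi(u')|\le2^{d/2}\big(\ell(v,u)+\ell(v,u')\big).$$

So both $D_{R'}(\varphi)$ and $W_{R',\delta}(\varphi)$ are at most a constant times $\|\ell(v,\cdot)\|_{L^2(K_{R'+1})}$. Apply Proposition 6 on a cube containing $F_0^{-1}K_R$, use the lower bound on the density of $u$, and change variables by $F_0$. For each $R\ge1$ we obtain
$$\int_{K_R}\big(h(g(c,z))-h^\circ(c)\big)^2dz\le C(v,R)\log^2(1/\sigma)\,\mathbb E[\ell^2\mid v]. \tag{11}$$
Here we replaced the optimal constant $a$ by $h^\circ(c)$, which costs a factor depending only on $R$ and $s$. The finite number $C(v,R)$ does not depend on $h$ or $\sigma$.

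Let $\pi(z\mid v)$ be the conditional density of $z_*$. Choose $R$ such that
$$\mathbb P\big(z_*\notin K_R\ \text{ or }\ \pi(z_*\mid v)>R\big)\le\eta^2/2.$$
Outer probability is continuous along increasing unions, so there is $C_0$ such that $\{v:C(v,R)\le C_0\}$ has outer probability at least $1-\eta^2/2$. For each $h$ and $\sigma$, the measurable set of $v$ on which (11) holds with constant $C_0$ then has probability at least $1-\eta^2/2$. Since $|h-h^\circ|\le1$,
$$\mathbb E\big(h(x_*)-h^\circ(c)\big)^2\le RC_0\log^2(1/\sigma)\,\mathbb E\ell^2+\eta^2 .$$
This proves (3).

Inequality (4) follows by applying (3) with $\eta/4$ to both environments, because
$$|\mathcal R_{\rm test}(h)-\mathcal R_{\rm train}(h)|\le2\|h(x_{\rm test})-h(x_{\rm train})\|_2.$$

Under the three additional conditions, only finitely many systems occur and $C(v,R)$ is bounded almost surely. Both exceptional events then have probability zero for large $R$ and $C_0$, so $\eta=0$ is allowed. ∎

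### A.6 Proof of Corollary 3

For a random variable $X\in[0,1]$, we have $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply Markov's inequality to the pair losses, Hoeffding's inequality to the labeled losses, and a union bound. With probability at least $1-4|\mathcal H|e^{-\iota}=1-\delta$, all $h\in\mathcal H$ satisfy
$$\hat{\mathcal L}\le2\mathcal L+\iota/k,\qquad \mathcal L\le2\hat{\mathcal L}+2\iota/k,\qquad|\hat{\mathcal R}_{\rm train}-\mathcal R_{\rm train}|\le\sqrt{\iota/(2n)} .$$
On this event, every $h$ with $\mathcal L(h)\le\tau$ is feasible. Hence $\mathcal R_{\rm train}(\hat h)\le\mathcal R_{\rm train}(h)+\sqrt{2\iota/n}$ and $\mathcal L(\hat h)\le4(\tau+\iota/k)$. Apply (4) to $\hat h$. ∎

### A.7 Proofs of the Lower Bounds

*Proof of Theorem 4.* Let $v=c\sim\mathcal N(0,I_2)$ and $u\sim\mathcal N(0,I_s)$ be independent.

We first find a function $\psi$ such that $\psi(z_0)=\psi(z_1)$ almost surely and $\psi(z_0)$ has a density. From environment $0$ to environment $1$, the first spurious coordinate $r$ changes by an affine map $r\mapsto\alpha r+b$ with $\alpha>0$.

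- If $\alpha\ne1$, let $r^\circ$ be the fixed point, and take the fractional part of $\log|r-r^\circ|/\log\alpha$.
- If $\alpha=1$ and $b\ne0$, take the fractional part of $r/b$.
- Otherwise take $\psi=r$.

Under the last hypothesis of the theorem, the first two coordinates $r_1,r_2$, measured from their fixed points, are multiplied by $\alpha_1<1<\alpha_2$. Choose $\omega>0$ with $\alpha_1^\omega\alpha_2=1$, and use instead $\psi=\exp(-|r_1|^{-\omega}|r_2|^{-1})$. Extended by zero on the axes, this function is $C^\infty$.

Let $Q(z)$ be the rotation of $\mathbb R^2$ through the angle $M\psi(z)$, for a large number $M$. Define
$$\text{Model A:}\quad g(c,z)=(c,z),\qquad y=\mathbf 1\{c_1>0\};$$
$$\text{Model B:}\quad g(c,z)=(Q(z)c,z),\qquad y=\mathbf 1\{(Q(F_0u)c)_1>0\}.$$
In Model B, $u$ is a hidden common cause of $y$ and $z$, and $z$ does not affect $y$. We have $Q(z_0)=Q(z_1)$, and $Q(z_0)c$ is a standard Gaussian independent of $u$. This proves (a).

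The test input also has the same law in both models. Since $z_{\rm test}$ is independent of $(c,y)$, the excess test risk of $h$ is $\|h-h_A^*\|_2^2$ in Model A and $\|h-h_B^*\|_2^2$ in Model B, with norms taken under this common law.

The function $h_A^*$ takes values in $\{0,1\}$. By the Riemann–Lebesgue lemma, $M\psi(z_0)$ converges in law, modulo $2\pi$, to the uniform distribution as $M\to\infty$. So in Model B, $\mathbb E[y\mid c]\to1/2$ for each $c\ne0$. It follows that $\|h_A^*-h_B^*\|_2\to1/2$. For large $M$, every $h$ therefore satisfies
$$\|h-h_A^*\|_2^2+\|h-h_B^*\|_2^2\ge\tfrac12\|h_A^*-h_B^*\|_2^2\ge2/17 .$$
The learner's output has the same law in both models, which proves (b). ∎

*Proof of Proposition 5.* We work in the coordinate $\operatorname{arsinh}z$. In this coordinate, the map $z\mapsto\alpha z+b$ moves every point by at most $|\log\alpha|+|b|$.

Choose $2J$ disjoint closed arcs in $\mathbb R/\mathbb Z$. Let $I_e^\pm\subset\mathbb R$, for $e\in[J]$, be their periodic lifts. Put $F_0=\mathrm{id}$. For $e\ge1$, choose an orientation-preserving circle diffeomorphism that maps the complement of a strictly smaller arc, concentric with that of $I_e^-$, into the arc of $I_e^+$. Let $F_e$ be its lift, in the coordinate $\operatorname{arsinh}z$.

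The map $G_e:z_0\mapsto z_e$ is $F_e$ preceded by an affine map with coefficients close to $(1,0)$. For parameters close enough to $(1,0)$, it therefore sends the complement of $I_e^-$ into $I_e^+$. Consequently $G_e^{-1}$ sends the complement of $I_e^+$ into $I_e^-$.

Let $I$ be an interval disjoint from all the sets $I_e^\pm$. By induction on length, every nonempty reduced word in the $G_e$ sends $I$ into $\bigcup_e(I_e^+\cup I_e^-)$. Hence the orbit of the left half of $I$ is an invariant set that avoids the right half. Its indicator matches all pairs and is not almost everywhere constant. ∎
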